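# Supervised Contamination Detection with a Smooth Reference Density: Minimax Rates and the Value of Labeled Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contamination test decides whether $n$ observations all come from a reference density $f_0$, or whether a fraction $\theta$ of them comes from another density $f_1$. In the supervised problem, the densities are known only through $n_0$ reference points and $n_1$ labeled anomalies. Suppose that $f_1$ gives mass $b$ to a region where $f_0$ vanishes. Gaucher, Blanchard and Chazal obtained the fast detection rate $1/(nb)$ when this region is a bin of a given partition. We determine what can be achieved when the region has to be found.

We assume that $f_0$ is $\beta$-Hölder on $[0,1]^d$, with a Hölder constant that is not too small, that $n,n_1\le n_0$, and that $n_0$ is large. Let $\tau=n_0^{-\beta/(\beta+d)}$. For $C\tau\le b\le1/4$, the minimax rate is of order $1\wedge b^{-1}(1/n+\sqrt{\tau/n})$. It requires no labeled anomaly and is not improved by knowing $f_1$. For constant $b$, the rate $1/n$ therefore needs order $n^{1+d/\beta}$ reference points. For $b\le\tau n_0^{-\delta}$ with $\delta>0$ fixed, the minimax rate is of order $1\wedge\Lambda/\sqrt{n(n_1\vee\Lambda)}$, where $\Lambda=\tau b^{-2-d/(2\beta)}$. Up to factors $n_0^{o(1)}$, the second formula takes over from the first at $b=\tau(\log n_0)^{-(\beta+2d)/(\beta+d)}$. When $n=n_0$ and $n_1=0$, the rate exponent is halved at this point.

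## 1 Introduction

### 1.1 Motivation

Some rare cell types show combinations of markers that healthy cells never display. A flow cytometry analyst who knows where these combinations lie needs only one such cell to declare a sample contaminated. In practice, the location must be learned from reference cells and annotated rare cells.

Gaucher, Blanchard and Chazal [GBC24] formalized this task as supervised contamination detection. They observed that, for known densities, regions with very little reference mass allow detection rates faster than $n^{-1/2}$ (their Lemma 2). They then asked whether a test can keep these rates without knowing the densities.

Their Lemma 4 gives a positive answer, with $n_0$ of order $n$, when a fixed partition has a bin with no reference mass and enough anomaly mass. The search for such a partition is left to a greedy heuristic, and no lower bound is given. This article measures the cost of that search for any procedure, when the reference density is smooth.

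### 1.2 Related works

Flagging points outside an estimated support goes back to Devroye and Wise [DW80]. The density level $n_0^{-\beta/(\beta+d)}$ is known to mark a change of regime in density and support estimation [PR16]. Low-density regions also govern local goodness-of-fit rates [BW19, CC21], where the null density is known.

For $\theta=1$, our problem is likelihood-free hypothesis testing. Gerber and Polyanskiy [GP22] studied it under total variation separation with $n_0=n_1$, for smooth and discrete classes. Kumar, Pote and Scarlett [KPS26] recently handled three different sample sizes on a finite alphabet, up to logarithmic factors. Mixtures were considered in [GJPS23], under kernel separation and with $n_0=n_1$, and the bounds there do not match in $\theta$. These works do not cover the fast rates created by zeros of $f_0$.

Our proofs borrow several ideas.

- Scores that compare bin counts are used in [GHP23].
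- Hiding light bins among heavy ones is classical in closeness testing [BFRSW13, Val11]. A term analogous to our $n(n_1+\theta^2n)$ arises in this way in [KPS26].
- Moment matching and Chebyshev estimators come from support size estimation [WY19], and appear for smooth densities in [HJWW20].
- Superposing scales to obtain one fixed hard density follows the method of individual lower bounds [GKKW02, Chapter 3].

In our setting, smoothness forces heavy and light bins to have different widths. The lower bound must therefore match moments at one scale while hiding them at another.

### 1.3 Preliminary considerations

**The testing problem.** We observe three independent i.i.d. samples in $[0,1]^d$: $n_0$ points from $f_0$, $n_1$ points from $f_1$, and $n$ test points from $f_\theta=(1-\theta)f_0+\theta f_1$. The null hypothesis is $\theta=0$. We write $f(R)=\int_Rf$.

Fix $\beta>0$ and let $\ell=\lceil\beta\rceil-1$. For $f\in C^\ell$, let $[f]$ be the largest $(\beta-\ell)$-Hölder constant of its partial derivatives of order $\ell$. Let $\Sigma$ be the set of densities with $[f]\le L$. Fix a $C^\infty$ density $G$ supported in $\{x_1\ge1/2\}$. We assume $L\ge2[G]$, so that $\Sigma$ contains densities that vanish on large sets.

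We call $\{f_0=0\}$ the *pure region*, and consider the class
$$\mathcal P(b)=\{(f_0,f_1):\ f_0\in\Sigma,\ \ f_1\text{ is a density},\ \ f_1(\{f_0=0\})\ge b\}.$$

Fix $\alpha\in(0,1/4]$. The *minimax rate* $\theta^*(b)$ is the infimum of the $\theta_0\in(0,1]$ for which some test has, throughout $\mathcal P(b)$, type I error at most $\alpha$ and power at least $1-\alpha$ at every $\theta\in[\theta_0,1]$. We set $\theta^*(b)=1$ if there is no such $\theta_0$. This rate is non-increasing in $b$.

Throughout, $1\le n\le n_0$, $0\le n_1\le n_0$, and $n_0$ exceeds a constant. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\beta,d,L,\alpha$ unless stated otherwise.

**Known densities.** The following is the benchmark of [GBC24].

**Lemma 1.** *If the pair is known and $b\le1/4$, the worst-case rate over $\mathcal P(b)$ is of order $1\wedge 1/(nb)$.*

Indeed, rejecting when a test point falls in the pure region has level zero and power at least $1-e^{-n\theta b}$. Conversely, take $f_0=G$ and $f_1=(1-4b)G+4b$. The laws of the test sample under the two hypotheses are then within $4nb\theta$ in total variation.

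**Unknown densities.** A $\beta$-smooth bump of width $h$ has height of order $h^\beta$, and receives about $n_0h^{\beta+d}$ reference points. It can therefore go unnoticed if its height is below
$$\tau=n_0^{-\beta/(\beta+d)}.$$
We shall also need the sample size
$$\Lambda=\tau\, b^{-2-d/(2\beta)}.$$

### 1.4 Outline and contribution

Section 2.1 introduces our tests. Section 2.2 gives the minimax rate for $C\tau\le b\le1/4$. It answers the question of [GBC24] negatively unless the reference sample is polynomially larger than the test sample. Section 2.3 gives the rate when $b$ is polynomially smaller than $\tau$, and Section 2.4 locates the transition. Section 3 displays the resulting exponents. Proofs are in the Appendix.

The upper bounds make no smoothness assumption on $f_1$, while the lower bounds only use $f_1\in\Sigma$. The rates are thus unchanged if both densities are required to be smooth.

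## 2 Minimax rates for contamination detection

### 2.1 Paired tests

We assume $n\ge3$, since our upper bounds are trivial otherwise. Let $N=\lfloor n_0/3\rfloor$ and $m=\lfloor n/3\rfloor$. Form three disjoint blocks of $N$ reference points and two disjoint blocks of $m$ test points. Let $X_1,\dots,X_m$ be the first test block, and let $X'_1,\dots,X'_m$ be taken from the third reference block. A *score* is a bounded function $g$ built from the remaining data.

**Definition 1 (Paired test).** Let $D_i=g(X_i)-g(X_i')$. The paired test with score $g$ and parameter $t>0$ rejects if $\sum_iD_i>(2t\sum_iD_i^2)^{1/2}$.

**Lemma 2.** *Conditionally on $g$, the paired test has level at most $e^{-t}$. Let*
$$\sigma=\int g\,(f_1-f_0),\qquad v=\int g^2(f_0+f_\theta).$$
*If $\sigma>0$, its type II error is at most $(8+16t)\,v/(m\theta^2\sigma^2)$.*

We use three scores. The first is the indicator of the union $S$ of those cubes of a regular grid that contain no point of the first reference block. The second compares, on a finer grid inside $S$, the bins occupied by an auxiliary sample with those occupied by reference points. The third is an unbiased estimate of a polynomial in the bin probabilities of $f_0$, chosen to be large only near zero.

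### 2.2 Large pure regions

**Theorem 1.** *There is a constant $C_0\ge1$ such that, for $C_0\tau\le b\le1/4$,*
$$\theta^*(b)\asymp 1\wedge\frac1b\left(\frac1n+\sqrt{\frac\tau n}\right).$$
*The upper bound is attained by a test that uses no labeled anomaly. The lower bound holds even if $f_1$ is revealed to the statistician.*

**Corollary 1.** *For $b=1/4$, the rate $1/n$ is attainable if and only if $n_0\gtrsim n^{1+d/\beta}$. For $n_0=n$, the minimax rate is of order $n^{-(2\beta+d)/(2\beta+2d)}$.*

In this regime, labels cannot improve the worst-case rate by more than a constant. The difficulty is to rule out small bumps of $f_0$ where the anomalies lie, and anomalies carry no information about these bumps.

The hard pairs in Theorem 1 depend on the sample sizes, whereas Lemma 2 of [GBC24] concerns fixed densities. Fixing the densities does not remove the obstruction.

**Theorem 2.** *Let $f_1$ be uniform, let $n_0=n_0(n)\ge n$, and let $\delta_n>0$ tend to zero. For each $n$, consider any test that has level $\alpha$ for all $f_0$ with $(f_0,f_1)\in\mathcal P(1/4)$. There is a single such $f_0$ for which, for infinitely many $n$, the power is below $1/2$ at some $\theta\ge\delta_n\sqrt{\tau/n}$.*

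### 2.3 Small pure regions

When $b\ll\tau$, the pure region can consist of holes that are too narrow to be located individually. They can still be detected collectively, through pairs of nearby points.

**Theorem 3.** *Fix $\delta>0$. For $n_0$ large enough and $0<b\le\tau n_0^{-\delta}$,*
$$\theta^*(b)\asymp1\wedge\frac{\Lambda}{\sqrt{n\,(n_1\vee\Lambda)}},$$
*where the constants may also depend on $\delta$.*

Fewer than $\Lambda$ labeled anomalies are therefore worth at most a constant factor. Beyond that number, they divide the uncapped rate $\sqrt{\Lambda/n}$ by $\sqrt{n_1/\Lambda}$.

### 2.4 The transition

At $b=\tau$, the formulas of Theorems 1 and 3 agree when $n_1=n_0$, but they can differ by a power of $n_0$ when $n_1$ is smaller. The next result finds where one replaces the other. Let
$$\kappa=\frac{\beta+2d}{\beta+d}.$$

**Theorem 4.** *Fix $s\ge0$ with $s\ne\kappa$, and let $b=\tau(\log n_0)^{-s}$. As $n_0\to\infty$, uniformly in $n$ and $n_1$,*
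$$\theta^*(b)=n_0^{o(1)}\times\begin{cases}1\wedge(n\tau)^{-1/2}&\text{if }s<\kappa,\\[4pt] 1\wedge\Lambda/\sqrt{n(n_1\vee\Lambda)}&\text{if }s>\kappa.\end{cases}$$

The value of $\kappa$ comes from two logarithmic effects. Thresholding bin counts uniformly bounds the relevant values of $f_0$ by $u\asymp\tau(\log n_0)^{\beta/(\beta+d)}$. A polynomial of degree $J$ then isolates the values below $u/J^2$, and it can be estimated at subpolynomial cost for $J$ up to nearly $\log n_0$.

## 3 Rate exponents

Take $n_0=n$ and $b=n^{-\gamma}$ with $0<\gamma<1$. Put
$$\gamma_0=\frac\beta{\beta+d},\qquad x=\Big(2+\frac d{2\beta}\Big)\gamma-\gamma_0.$$
Lemma 1 and Theorems 1 and 3 give the following rates.

| | $\gamma<\gamma_0$ | $\gamma>\gamma_0$ |
|---|---|---|
| Known densities | $n^{\gamma-1}$ | $n^{\gamma-1}$ |
| $n_1=n$ | $n^{\gamma-(1+\gamma_0)/2}$ | $1\wedge n^{x-1}$ |
| $n_1=0$ | $n^{\gamma-(1+\gamma_0)/2}$ | $1\wedge n^{(x-1)/2}$ |

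With $n_1=n$, the exponent is continuous at $\gamma_0$. Without labels, the rate jumps there from $n^{-d/(2\beta+2d)}$ to $n^{-d/(4\beta+4d)}$.

For example, take $\beta=2$ and $d=7$, the number of markers in the data of [GBC24]. For $b=1/4$ and $n_0=n$, the minimax rate is $n^{-11/18}$. Reaching $1/n$ requires order $n^{9/2}$ reference points.

## 4 Conclusions

For a Hölder reference density, finding the pure region can cost a power of $n$ in the detection rate. Labeled anomalies do not reduce this worst-case cost when the region has large anomaly mass, but they can give a polynomial gain when its mass is small.

Our lower bounds also hold for any larger class, such as that of Lemma 2 in [GBC24], where $f_0$ need only be small on the region. Our upper bounds require $f_0$ to vanish there. They use $\beta$ and $L$, and those of Theorems 3 and 4 also use $b$. We have not treated adaptation, the case $n>n_0$, or the critical value $s=\kappa$.

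## A Proofs

All grids are dyadic, and an $h$-cube is a cube of the grid with side $h$.

### A.1 Tools for the upper bounds

**Proof of Lemma 2.** Under the null, the $D_i$ are independent and symmetric. Hoeffding's inequality, conditionally on their absolute values, gives the level, as in [Efr69].

Under the alternative, $\mathbb ED_i=\theta\sigma$ and $\mathbb ED_i^2\le2v$. The test rejects if $\sum D_i\ge m\theta\sigma/2$ and $2t\sum D_i^2<(m\theta\sigma/2)^2$. By the inequalities of Chebyshev and Markov, these events fail with probabilities at most $8v/(m\theta^2\sigma^2)$ and $16tv/(m\theta^2\sigma^2)$. ∎

Call a cube *flat* if it meets the pure region in positive Lebesgue measure. On any grid, the flat cubes have total $f_1$-mass at least $b$.

**Lemma 3.** *There is a constant $C_1$ such that every $h$-cube $Q$ satisfies $\sup_Qf_0\le C_1(h^{-d}f_0(Q)+h^\beta)$. If $Q$ is flat, then $\sup_Qf_0\le C_1h^\beta$.*

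*Proof.* On $Q$, the function $f_0$ is within $Ch^\beta$ of its Taylor polynomial of degree $\ell$ at any point of $Q$. On polynomials of this degree, the supremum of the absolute value is at most a constant times its average. This gives the first claim.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this repeatedly, a flat cube contains a point at which $f_0$ and all its derivatives of order at most $\ell$ vanish. The Taylor polynomial at that point is zero. ∎

Let $\eta>0$ be a small constant, chosen in terms of $\alpha$. Let $h$ be the largest dyadic number with $NC_1h^{\beta+d}\le\eta$, so that $h^\beta\asymp\tau$ and $n_0\tau h^d\asymp1$. Let $S$ be the union of the $h$-cubes containing no point of the first reference block.

**Lemma 4.** *Fix a dyadic $H\le h$. With probability at least $1-4\eta$, the flat $H$-cubes in $S$ have $f_1$-mass at least $b/2$, and*
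$$f_0(S)^2\le\int_Sf_0^2\le C\tau^2,\qquad\sup_Sf_0\le C\tau\log n_0.$$

*Proof.* A flat $H$-cube lies in a flat $h$-cube, which is discarded with probability at most $\eta$. By Markov's inequality, half of the $f_1$-mass of the flat $H$-cubes is retained with probability at least $1-2\eta$.

Next, Lemma 3 gives
$$\mathbb E\int_Sf_0^2\lesssim\sum_Qh^d\big(h^{-d}f_0(Q)+h^\beta\big)^2e^{-Nf_0(Q)}\lesssim(Nh^d)^{-2}+h^{2\beta}\lesssim\tau^2.$$
We apply Markov's inequality at level $\eta$, and then Cauchy–Schwarz.

Finally, with probability at least $1-\eta$, every cube with $Nf_0(Q)\ge\log(h^{-d}/\eta)$ is discarded. Lemma 3 then bounds the supremum. ∎

### A.2 Tools for the lower bounds

**Poisson sampling.** Put $(m_0,m_1,m_2)=200(n_0,n_1,n)$. Consider random nonnegative functions $\nu_0,\nu_1$ with integrals in $[1,2]$, and let $f_i=\nu_i/\int\nu_i$. Given these functions, observe independent Poisson processes with intensities $m_0\nu_0$, $m_1\nu_1$ and $m_2\nu$. Here $\int\nu\ge1$, and $\nu$ is a multiple of $f_0$ under the null and of $f_\theta$ under the alternative. The value of $\theta$ may depend on $(\nu_0,\nu_1)$.

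**Lemma 5.** *Suppose that $(f_0,f_1)\in\mathcal P(b)$ with probability at least $0.98$, and that the two marginal laws of the processes are within $0.1$ in total variation. Then any test of level $\alpha$ on $\mathcal P(b)$ has average power at most $0.41$. In particular, its power is below $1/2$ for some pair in $\mathcal P(b)$.*

*Proof.* Except with probability $0.02$, the processes have at least $n_0$, $n_1$ and $n$ points. Random subsamples of these sizes are i.i.d. from the normalized intensities. The average power is thus at most $\alpha+0.02+2\times0.02+0.1\le0.41$. ∎

Let $P_\lambda$ denote the Poisson law with intensity $\lambda$. We identify laws with their likelihood ratios in $L^2(P_{\lambda_*})$. If $\lambda$ and $\lambda'$ vanish wherever $\lambda_*$ does, then
$$\langle P_\lambda,P_{\lambda'}\rangle=\exp\int_{\lambda_*>0}\frac{(\lambda-\lambda_*)(\lambda'-\lambda_*)}{\lambda_*}.\tag{1}$$
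We also use that $1+\chi^2$ is multiplicative over products, and that $\mathrm{TV}^2\le\chi^2/4$.

**Random bumps.** Fix a smooth $\varphi$ with $\mathbf 1_{[0,1]^d}\le\varphi\le\mathbf 1_{[-1,2]^d}$. For an $h$-cube $Q$, let $\varphi_Q$ be its translated and rescaled copy, restricted to $[0,1]^d$. Define
$$w=ah^\beta\sum_Q\xi_Q\varphi_Q,\qquad\xi_Q\ \text{i.i.d. Bernoulli}(\pi).\tag{2}$$
The supports have bounded overlap, so $[w]\le Ca$.

**Lemma 6.** *Assume $3^d(m_0+m_2)ah^{\beta+d}\le1$. For a constant $y\ge0$, let $P^y$ be the marginal law of two Poisson processes with intensities $m_0w$ and $m_2(w+y)$. Then, for an absolute constant $C$,*
$$\mathrm{TV}(P^y,P^0)^2\le C\,\frac{m_2y^2}{\pi ah^\beta}.$$

*Proof.* We may assume that the fraction is at most one. The processes are superpositions of independent contributions, one for each $Q$. The contribution of $Q$ has intensities $m_0ah^\beta\xi_Q\varphi_Q$ and $m_2(ah^\beta\xi_Q\varphi_Q+y\mathbf 1_Q)$. It suffices to bound the distance when these contributions are observed separately.

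Let $P_*$ be the law of one contribution when $\xi_Q=1$ and $y=0$. Its expected number of points is some $T\le1$. Let $P_\emptyset$ be the law with no points, and let a prime indicate that the points of intensity $m_2y\mathbf 1_Q$ have been added. We must compare
$$(1-\pi)P_\emptyset+\pi P_*\qquad\text{and}\qquad(1-\pi)P'_\emptyset+\pi P'_*.$$

Put $z=m_2yh^d$ and $t=m_2ah^{\beta+d}\le1$, so that $z^2/t\le1$. By (1), in $L^2(P_*)$,
$$\|P_*'-P_*\|^2=e^{z^2/t}-1,$$
$$\|P'_\emptyset-P_\emptyset\|^2=e^T\big(e^{-2z}(e^{z^2/t}-1)+(1-e^{-z})^2\big).$$
Both are at most $Cz^2/t$. The null law dominates $\pi P_*$, so the $\chi^2$ divergence for one cube is at most $Cz^2/(\pi t)$. Summing over the $h^{-d}$ cubes proves the lemma. ∎

### A.3 Proof of Theorems 1 and 2

**Upper bound in Theorem 1.** Use the score $\mathbf 1_S$ with $t=\log(1/\alpha)$. On the event of Lemma 4 with $H=h$, and for $C_0$ large, we have $f_1(S)\ge b/2\ge2f_0(S)$. Hence $\sigma\ge f_1(S)/2$ and $v\le2f_0(S)+\theta f_1(S)$, so that
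$$\frac v{m\theta^2\sigma^2}\lesssim\frac\tau{n\theta^2b^2}+\frac1{n\theta b}.$$
Lemma 2 concludes.

**Lower bound in Theorem 1.** Let $\nu_1=f_1=(1-4b)G+4b$. This density is deterministic, so revealing it changes nothing below. The term $1/(nb)$ follows from the proof of Lemma 1.

For the other term, take $\nu_0=G+w$, with $w$ as in (2). Let $h$ be the largest dyadic number with $n_0h^{\beta+d}\le1$, and let $\pi=3^{-d}/200$. Choose the constant $a$ small enough that $w\le1$, $[w]\le L/2$, and Lemma 6 applies. Then $f_0\in\Sigma$.

The set $\{w>0\}$ has expected volume at most $1/200$. With probability at least $0.98$, the pure region thus has volume at least $1/4$, and the pair belongs to $\mathcal P(b)$.

Let $\vartheta\in(0,1]$ and $\vartheta'=(1-4b)\vartheta$. Under the null, take $\nu=(1+\vartheta')\nu_0$. Under the alternative, take
$$\nu=\nu_0+\vartheta f_1=(1+\vartheta')G+w+4b\vartheta,$$
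which corresponds to some $\theta\ge\vartheta/3$. We compare both with the intermediate choice $\nu=(1+\vartheta')G+w$.

By Lemma 6, the squared distance from the alternative to the intermediate law is at most $Cn\vartheta^2b^2/\tau$. By (1), conditionally on $w$, the $\chi^2$ divergence of the null from the intermediate law is at most $\exp(m_2\vartheta^2\int w)-1$. Moreover $\int w\lesssim\tau\le b^2/\tau$. Lemma 5 therefore applies with $\vartheta=c\,(1\wedge b^{-1}\sqrt{\tau/n})$. ∎

**Proof of Theorem 2.** Choose an increasing sequence $n_{(j)}$, $j\ge1$, such that $2^j\delta_{n_{(j)}}$ stays below a small constant. Let the $w_j$ be independent functions as in the preceding proof, built for the sample size $n_0(n_{(j)})$, with $a$ and $\pi$ replaced by $a2^{-j}$ and $\pi2^{-j}$. Put $\nu_0=G+\sum_jw_j$. Summing the bounds on the seminorms and volumes shows that $(f_0,f_1)\in\mathcal P(1/4)$ with probability at least $0.98$.

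For $n=n_{(j)}$, compare $\nu=\nu_0$ with $\nu=\nu_0+\vartheta$, where $\vartheta=3\delta_n\sqrt{\tau/n}$. The latter corresponds to some $\theta\ge\delta_n\sqrt{\tau/n}$. Condition on the $w_i$ with $i\ne j$. Lemma 6 bounds the squared distance by $C4^j\delta_n^2\le0.01$.

By Lemma 5, the average power is at most $0.41$ for every $j$. By Fatou's lemma and Markov's inequality, the lower limit of the power along $n_{(j)}$ is below $1/2$ with probability at least $0.18$. This event intersects the event that the pair belongs to $\mathcal P(1/4)$. ∎

### A.4 Proof of Theorems 3 and 4

Write $r(b)=1\wedge\Lambda/\sqrt{n(n_1\vee\Lambda)}$. The theorems follow from three propositions, proved in the next subsections.

**Proposition 1.** *If $b\le c_1\tau(\log n_0)^{-\beta/d}$, with $c_1$ a small constant, then $\theta^*(b)\lesssim r(b)$.*

**Proposition 2.** *If $b=\tau(\log n_0)^{-s}$ with $0\le s<\kappa$ fixed, then $\theta^*(b)\le n_0^{o(1)}(n\tau)^{-1/2}$.*

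**Proposition 3.** *There are constants $h_0$ and $C_3$ with the following property. Let $h\le h_0$ be dyadic with $h^\beta\ge\tau$, and let $J\ge1$ be an integer. If $b<1$ and*
$$(C_3J^2b/h^\beta)^{2J}\le b^{d/(2\beta)},\tag{3}$$
*then $\theta^*(b)\gtrsim e^{-Cn_0h^{\beta+d}}J^{-3-d/\beta}\,r(b)$.*

**Proof of Theorem 3.** Proposition 1 gives the upper bound. For the lower bound, take $h^\beta\asymp\tau$. The assumption on $b$ implies $b/\tau\le b^{\delta'}$, where $\delta'=\delta/(\delta+\beta/(\beta+d))$. Thus (3) holds for large $n_0$ with any fixed $J>d/(4\beta\delta')$. ∎

**Proof of Theorem 4.** Suppose that $s<\kappa$. Proposition 2 gives the upper bound. The lower bound follows from $\theta^*(b)\ge\theta^*(C_0\tau)$ and Theorem 1.

Suppose that $s>\kappa$. For the upper bound, apply Proposition 1 to $b\wedge c_1\tau(\log n_0)^{-\beta/d}$, which changes $r(b)$ by at most a power of $\log n_0$. For the lower bound, take $J=\lceil\log n_0\rceil$ and $n_0h^{\beta+d}\asymp(\log n_0)^{1-\epsilon}$. For small $\epsilon>0$,
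$$J^2b/h^\beta\asymp(\log n_0)^{\kappa-s+\epsilon\beta/(\beta+d)}$$
is a negative power of $\log n_0$. Hence (3) holds for large $n_0$, and the prefactor in Proposition 3 is $n_0^{-o(1)}$. ∎

#### A.4.1 Proof of Proposition 1

Let $H$ be the largest dyadic number with $C_1H^\beta\le b/8$. Put $K=H^{-d}$, so that $\Lambda\asymp\tau\sqrt K/b^2$. We condition on a set $S$ satisfying the conclusions of Lemma 4. Denote by $B_k$ the $H$-cubes in $S$, and put $p_k=f_0(B_k)$ and $\Delta_k=f_1(B_k)-p_k$. Since $H^d\lesssim c_1^{d/\beta}h^d/\log n_0$, for $c_1$ small we have $H\le h$ and
$$\|p\|_2\lesssim\tau/\sqrt K,\qquad n_0\max_kp_k\le\eta,\qquad n_0b\le K.\tag{4}$$

**The score.** We choose an auxiliary sample of size $M$ from $f_0+\rho(f_1-f_0)$.

- If $n_1$ exceeds a large multiple of $\Lambda$, we take $M=\lfloor n_1/3\rfloor$ labeled anomalies, and $\rho=1$.
- Otherwise we take the second test block, so that $M=m$ and $\rho=\theta$.

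Let $A$ be any large constant. In both cases $\theta\le\rho$. If $\theta$ exceeds a large enough multiple of $\Lambda/\sqrt{n(n_1\vee\Lambda)}$, then
$$\rho^2M\ge A\Lambda,\qquad\theta^2\rho^2mM\ge A\Lambda^2.\tag{5}$$

Take $M$ points of the second reference block. Set $g=0$ outside $S$, and on $B_k$ set
$$g_k=\mathbf 1\{B_k\text{ contains an auxiliary point}\}-\mathbf 1\{B_k\text{ contains one of these reference points}\}.$$
We use the paired test with $t=\log(1/\alpha)$.

**Mean of $\sigma$.** Let $q_k=p_k+\rho\Delta_k$ and $\psi(x)=1-(1-x)^M$. Then $e_k=\mathbb Eg_k=\psi(q_k)-\psi(p_k)$ has the sign of $\Delta_k$. For $x\le y$, we have $\psi(y)-\psi(x)\ge(1-x)^M\psi(y-x)$. Since $Mp_k\le1/2$, this gives
$$|e_k|\ge\tfrac14\min(1,M\rho|\Delta_k|).\tag{6}$$

The flat cubes $B_k$ with $f_1(B_k)\ge b/(4K)$ have total $f_1$-mass at least $b/4$. On each of them $p_k\le b/(8K)$, so $\Delta_k\ge f_1(B_k)/2$. By (4) and (6),
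$$\bar\sigma:=\mathbb E\sigma=\sum_k\Delta_ke_k\ge\frac{M\rho b^2}{256K}.\tag{7}$$

**Variance of $\sigma$.** The occupancy indicators of one sample are pairwise negatively correlated. Separating positive and negative $\Delta_k$ gives
$$\operatorname{Var}\sigma\le2\sum_k\Delta_k^2\big[\psi(q_k)(1-\psi(q_k))+\psi(p_k)\big].$$

Consider first the indices with $M\rho|\Delta_k|\le1$. By (6), they satisfy $\sum\Delta_k^2\le4\bar\sigma/(M\rho)$. The bracket is at most $M(2p_k+\rho|\Delta_k|)$. Their contribution to the sum is thus at most
$$8\|p\|_2\bar\sigma/\rho+8\bar\sigma^{3/2}(M\rho)^{-1/2}.$$

The other indices have $\Delta_k>0$ by (4), and satisfy $\sum\Delta_k\le4\bar\sigma$. For them, the bracket is at most $(M\rho\Delta_k)^{-1}+\eta$. They contribute at most $4\bar\sigma/(M\rho)+16\eta\bar\sigma^2$.

By (4), (5) and (7), we have $\rho\bar\sigma\gtrsim A\|p\|_2$ and $M\rho\bar\sigma\gtrsim A^2\tau^2/b^2\ge A^2$. Therefore
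$$\operatorname{Var}\sigma\le(32\eta+C/A)\,\bar\sigma^2.$$

**Bound on $v$.** Since $\theta\le\rho$, we have $\mathbb Ev\le2\sum_k(p_k\vee q_k)(\psi(p_k)+\psi(q_k))$. If $q_k\le2p_k$, the summand is at most $6Mp_k^2$. Otherwise $q_k\le2\rho\Delta_k$, and (6) bounds it by $32\rho\Delta_ke_k$. Hence
$$\frac{\mathbb Ev}{m\theta^2\bar\sigma^2}\lesssim\frac{M\|p\|_2^2+\rho\bar\sigma}{m\theta^2\bar\sigma^2}\lesssim\frac{\tau^2K/b^4+K/b^2}{\theta^2\rho^2mM}\lesssim\frac1A.$$

**Conclusion.** We have $\sigma\ge\bar\sigma/2$ and $v\le\mathbb Ev/\eta$, except with probability $129\eta+C/A$. By Lemmas 2 and 4, the type II error is at most $133\eta+C/(\eta A)$. Choosing $\eta$ small and then $A$ large makes it at most $\alpha$. ∎

#### A.4.2 Proof of Proposition 2

**Screening.** In this proof, $h$ is the largest dyadic number with $n_0h^{\beta+d}\le\log n_0$, and $u=h^\beta$. Let $S$ be the union of the $h$-cubes containing at most $A\log n_0$ points of the first reference block, where $A$ is a large constant.

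By Lemma 3, the expected count in a flat cube is at most $C_1\log n_0$. By Chernoff's bound, with probability tending to one, all flat cubes are kept and all cubes with expected count above $2A\log n_0$ are discarded. We condition on this event. Lemma 3 then gives $\sup_Sf_0\le C_2u$ for a constant $C_2$.

**The polynomial.** Let $J=\lceil(8C_2u/b)^{1/2}\rceil$. Since $s<\kappa$, we have $J\le(\log n_0)^{1-\epsilon}$ for some $\epsilon>0$ and all large $n_0$. With $T_J$ the Chebyshev polynomial, define
$$F(x)=\frac{1-T_J(1-2x)}{2J^2x}=\sum_{j<J}c_jx^j,\qquad\text{so that}\qquad F(\sin^2\phi)=\frac{\sin^2J\phi}{J^2\sin^2\phi}.$$
On $[0,1]$ we have $F\ge0$ and $xF(x)\le J^{-2}$. On $[0,J^{-2}]$ we have $F\ge4/\pi^2\ge1/4$. The coefficients of $T_J(1-2x)$ alternate in sign, so $\sum|c_j|\le T_J(3)\le6^J$.

Let $H$ be the largest dyadic number with $C_1H^\beta\le C_2u/J^2$. Then $H^\beta\asymp b$, and $H\le h$ for large $n_0$. Define $B_k,p_k,\Delta_k$ as before, and let $x_k=p_k/(C_2uH^d)\in[0,1]$. Flat cubes have $x_k\le J^{-2}$. Therefore
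$$\sum_k\Delta_kF(x_k)\ge\frac b4-\frac{C_2u}{J^2}\ge\frac b8.\tag{8}$$

**The score.** Use a Poisson$(N/2)$ number of points from the second reference block. This number exceeds $N$ with probability $o(1)$, in which case we use the zero score. Up to this event, the counts $N_k$ in the $B_k$ are independent Poisson$(\lambda x_k)$ variables. Here $\lambda=NC_2uH^d/2$ is of the order of a fixed power of $\log n_0$.

Writing $(\cdot)_j$ for falling factorials, set $g=0$ outside $S$ and
$$g_k=\sum_{j<J}c_j\,(N_k)_j/\lambda^j\qquad\text{on }B_k.$$
Then $\mathbb Eg_k=F(x_k)$. A Poisson$(z)$ variable $Y$ satisfies
$$\mathbb E\big[(Y)_j^2\big]=\sum_i\binom ji^2i!\,z^{2j-i}\le z^j(z+j)^j.$$
Minkowski's inequality therefore gives $\mathbb Eg_k^2\le36^J(1+J/\lambda)^J=n_0^{o(1)}$.

**The test.** We reject if any paired test with score $g$, $\mathbf 1_S$ or $\mathbf 1_{B_k}$ rejects, using $t=\log((H^{-d}+2)/\alpha)\lesssim\log n_0$. The overall level is at most $\alpha$.

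Fix $0<\zeta<d/(\beta+d)$, and suppose that $n\theta^2\tau\ge n_0^{2\zeta}$. We have $f_0(S)\le C_2u$ and $p_k\le n_0^{-1+o(1)}\le\tau n_0^{-\zeta}/2$.

Suppose first that $f_1(S)\ge2C_2u$, or that $f_1(B_k)\ge\tau n_0^{-\zeta}$ for some $k$. The corresponding set $R$ satisfies $f_1(R)\ge2f_0(R)$ and $f_1(R)\ge\tau n_0^{-\zeta}$. By Lemma 2, the score $\mathbf 1_R$ has type II error at most $Ct/(n\theta^2f_1(R))=o(1)$.

Otherwise, $\sum_k\Delta_k^2\le3C_2u\tau n_0^{-\zeta}$. For the score $g$, it follows that
$$\operatorname{Var}\sigma\le n_0^{-\zeta+o(1)}b^2,\qquad\mathbb Ev\le n_0^{o(1)}\tau.$$
By (8) and Lemma 2, the type II error is again $o(1)$. Since $\zeta$ can be arbitrarily small, the proposition follows. ∎

#### A.4.3 Proof of Proposition 3

**Matching moments.** For $1\le i\le J$, let $\omega_i=\binom{2J}{J+i}/\binom{2J}J\le1$, and set $(U,V)=(i^2,(-1)^ii^2)$ with probability $\omega_i/(4i^2)$. The remaining probability $\pi_0$ is at least $1/2$, and we assign it to $(U,V)=(0,1/(8\pi_0))$.

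A finite difference of order $2J$ annihilates polynomials of smaller degree. Hence $\sum_{|i|\le J}(-1)^i\binom{2J}{J+i}i^{2j}=0$ for $j<J$, which gives
$$\mathbb E[VU^j]=0\quad(0\le j<J),\qquad\mathbb E[V\mathbf 1\{U=0\}]=1/8.\tag{9}$$
Moreover, $0\le U\le J^2$, $0\le U+V\le2J^2$, $\mathbb E|V|\le J$ and $\mathbb EV^2\le J^3$.

**The prior.** Fix a smooth $\Phi$ supported in $(0,1)^d$, with $0\le\Phi\le1$ and $\Phi=1$ on $[1/4,3/4]^d$. Write $\Phi_Q$ for its copy on a cube $Q$. Let $u=ah^\beta$ and $\mu=A b$, where $a$ is a small constant and $A$ a large one.

Let $H$ be the smallest dyadic number with $aH^\beta\ge2J^2\mu$. For $C_3$ large, (3) implies $H\le h/4$. We have $H^\beta\asymp J^2b$, and $\varepsilon=\mu/u$ satisfies $2J^2\varepsilon\le1$.

On the right half of $[0,1]^d$, set $\nu_0=\nu_1=G$. Each $h$-cube $Q$ of the left half is independently declared heavy or light, with equal probabilities.

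- On a heavy cube, $\nu_0=\nu_1=u\Phi_Q$.
- On a light cube, divide the central cube of side $h/2$ into $R=(h/2H)^d$ cubes $B$ of side $H$. With independent copies $(U_B,V_B)$ of $(U,V)$, set
$$\nu_0=\mu\sum_BU_B\Phi_B,\qquad\nu_1=\mu\sum_B(U_B+V_B)\Phi_B.$$

The bumps have disjoint supports, and each has height at most $a$ times its side to the power $\beta$. For $a$ small, both integrals lie in $[1,2]$ and $f_0,f_1\in\Sigma$.

The cubes $Q$ contribute independently to $\nu_1(\{\nu_0=0\})$. Each contribution is at most $\mu h^d$, and has mean at least $c\mu h^d$ by (9). For $h_0$ small and $A$ large, Chebyshev's inequality shows that the pair belongs to $\mathcal P(b)$ with probability at least $0.98$.

Take $\nu=(1-\vartheta)\nu_0+\vartheta\nu_1$, with $\vartheta=0$ under the null. A value $\vartheta\in(0,1]$ corresponds to some $\theta\ge\vartheta/2$. The observations in different $h$-cubes are independent.

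**Heavy cubes hide light ones.** In one cube $Q$ of the left half, the three processes have law $P_\vartheta=\frac12P_{\rm heavy}+\frac12L_\vartheta$. Let $P_*$ be the law of three Poisson processes with intensities $m_iu\sum_B\Phi_B$, and put $T=(m_0+m_1+m_2)uh^d$.

Since $\Phi_Q\ge\sum_B\Phi_B$, the law $P_{\rm heavy}$ is obtained from $P_*$ by adding an independent configuration. That configuration is empty with probability at least $e^{-T}$. Hence $P_0\ge\frac12e^{-T}P_*$, and
$$\chi^2(P_\vartheta,P_0)\le e^T\|L_\vartheta-L_0\|^2_{L^2(P_*)}.\tag{10}$$

**Reduction to one small cube.** The likelihood ratio of $L_\vartheta$ with respect to $P_*$ is a product $Z_\vartheta^{\otimes R}$ over the cubes $B$. Put $t_i=m_iuH^d\int\Phi$ and $t=t_0+t_1+t_2$, so that $Rt\le T$. Given $(U,V)$, the intensities in $B$ are those of $P_*$ multiplied by $1-x_i$, where
$$x_0=1-\varepsilon U,\qquad x_1=x_0-\varepsilon V,\qquad x_2=x_0-\vartheta\varepsilon V.$$
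These three numbers lie in $[0,1]$. By (1), two such laws have inner product $\exp(\sum_it_ix_ix_i')$. In particular, $\|Z_\vartheta\|^2\le e^t$.

Let $\Gamma=Z_\vartheta-Z_0$, and let $Z=Z_0+z\Gamma$ for $z\in[0,1]$. Since $\Gamma$ has mean zero,
$$\langle\Gamma,Z\rangle^2=\langle\Gamma,Z-1\rangle^2\le\|\Gamma\|^2(e^t-1).$$
The derivative of $Z^{\otimes R}$ with respect to $z$ therefore has squared norm
$$R\|\Gamma\|^2\|Z\|^{2R-2}+R(R-1)\langle\Gamma,Z\rangle^2\|Z\|^{2R-4}\le R\|\Gamma\|^2e^{2Rt}.$$
Integrating in $z$, and summing (10) over the cubes $Q$, we obtain
$$\sum_Q\chi^2(P_\vartheta,P_0)\le e^{3T}H^{-d}\|\Gamma\|^2.\tag{11}$$

**Bound on $\|\Gamma\|$.** Expanding the exponential in the inner product gives
$$\|\Gamma\|^2=\sum_{j\in\mathbb N^3}\frac{t_0^{j_0}t_1^{j_1}t_2^{j_2}}{j_0!\,j_1!\,j_2!}\,E_j^2,\qquad E_j=\mathbb E\big[x_0^{j_0}x_1^{j_1}(x_2^{j_2}-x_0^{j_2})\big].$$
Only indices with $j_2\ge1$ contribute. Let $|j|=j_0+j_1+j_2$. Expanding $x_2^{j_2}$ to first order at $x_0$, and replacing $x_1^{j_1}$ by $x_0^{j_1}$ in the linear term, yields
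$$|E_j|\le j_2\vartheta\varepsilon\,\big|\mathbb E[Vx_0^{|j|-1}]\big|+\varepsilon^2J^3\big(\vartheta j_1j_2+\vartheta^2j_2(j_2-1)\big).$$
By (9) and Taylor's formula of order $J$,
$$|\mathbb E[Vx_0^i]|\le\binom iJ(\varepsilon J^2)^J\,\mathbb E|V|\le2^iJ(\varepsilon J^2)^J.$$

Write $t^j/j!$ for the weight in the series. The multinomial formula gives
$$\sum_j\frac{t^j}{j!}\,j_2^2\,4^{|j|-1}\le t_2\sum_{i\ge0}\frac{(i+1)(4t)^i}{i!}\le t_2e^{8t}.$$
The moments of the Poisson distribution give
$$\sum_j\frac{t^j}{j!}\big(\vartheta j_1j_2+\vartheta^2j_2(j_2-1)\big)^2\lesssim e^{3t}\vartheta^2t_2(t_1+\vartheta^2t_2).$$
Substituting into (11), we find
$$\sum_Q\chi^2(P_\vartheta,P_0)\lesssim e^{11T}J^6\left[\vartheta^2n\,\frac{b^2}u(\varepsilon J^2)^{2J}+\vartheta^2n(n_1+\vartheta^2n)\frac{b^4H^d}{u^2}\right].\tag{12}$$

**Conclusion.** Take $\vartheta=\zeta r(b)$ with $\zeta\le1$. Then $\vartheta^2n\le\zeta^2\Lambda$ and $\vartheta^2n(n_1+\vartheta^2n)\le2\zeta^2\Lambda^2$. Recall that $u\gtrsim\tau$.

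Since $\Lambda b^2/\tau=b^{-d/(2\beta)}$, condition (3) with $C_3\ge A/a$ bounds the first term in the bracket by $C\zeta^2$. Since $b^4H^d/\tau^2\asymp J^{2d/\beta}\Lambda^{-2}$, the second term is at most $C\zeta^2J^{2d/\beta}$.

Thus (12) is below any prescribed constant for $\zeta=c\,e^{-6T}J^{-3-d/\beta}$ with $c$ small. Lemma 5 gives $\theta^*(b)\ge\zeta r(b)/2$. As $T\lesssim n_0h^{\beta+d}$, the proposition follows. ∎
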